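\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\fix}{fix}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\nnorm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert#1\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\ev}[2][]{\mathbb{E}_{#1}\left[#2\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\e}{\bm{e}}
\newcommand{\uv}{\bm{u}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\I}{\mathcal{I}}
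\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Ks}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sw}{\mathrm{subW}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\bar{p}}

\begin{document}

\title{The Exact Worst-Case Tail Index of Contractive Operators\\with Random Coordinate Updates and Sub-Weibull Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteration of time-varying $\zeta$-contractive operators on a Hilbert space when coordinates are updated at random and the updates carry sub-Weibull errors. Bastianello, Madden, Carli and Dall'Anese bounded the tracking error of this iteration in high probability, under an additional hypothesis on the randomized operators. We show that this hypothesis forces all coordinates to be updated at every step, and we determine what holds without it. For any number of coordinates, any update probabilities and any dependence between coordinates, the moments of the error of order less than $\kappa = 2/\log_2(1+\zeta^2)$ are bounded uniformly in time. With probability $1-\delta$ the error is therefore $O(\delta^{-1/\kappa}\log(1/\delta))$, with explicit constants. The number $\kappa$ cannot be increased for any $\zeta \in (0,1)$, even with independent Bernoulli updates and bounded errors. With $n$ independently updated coordinates, a bound polylogarithmic in $1/\delta$ holds for all such operators if and only if $n\zeta^2 \leq 1$. We also remove the corresponding hypothesis for averaged operators.
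\end{abstract}

%------------------------------------------------------------------
\section{Introduction}\label{sec:introduction}
In federated and distributed learning only some agents take part in each round, their gradients and messages are inexact, and their data change during training. Bastianello, Madden, Carli and Dall'Anese \cite{BMCD} describe these three effects by the single iteration
\begin{equation}\label{eq:prototype}
 x_i^{\ell+1} = \begin{cases} \T_i^{\ell+1}\x^\ell + e_i^\ell & \text{with probability } p_i,\\ x_i^\ell & \text{otherwise,}\end{cases}
 \qquad i \in \{1,\ldots,n\}.
\end{equation}
Here $\T^\ell$ is $\zeta$-contractive with fixed point $\bar\x^\ell$, and $\norm{\e^\ell}^2$ is sub-Weibull with tail parameter $\theta$. An online algorithm is run only once, so one wants a bound on $\norm{\x^\ell-\bar\x^\ell}$ that holds with a prescribed probability $1-\delta$.

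The first two moments of \eqref{eq:prototype} are well understood. Almost sure and mean-square convergence with vanishing errors were established in \cite{CP15,BHI,CP19}, and the mean error under persistent errors and drift is bounded in \cite[Proposition~1]{BMCD}. Through Markov's inequality, estimates of this kind give a radius of order $\delta^{-1}$ or $\delta^{-1/2}$. The main result of \cite{BMCD}, its Proposition~3, gives the much smaller order $\log^{\theta+1}(2/\delta)$. It needs a further hypothesis on products of the expansion factors of the randomized operators. As Lemma~\ref{lem:hypothesis} below shows, that hypothesis can hold only when all $p_i=1$.

Work on related recursions suggests caution. Random linear recursions that expand with positive probability typically have power-law tails \cite{Kesten,Goldie}, and heavy tails have been found in averaging over unreliable networks \cite{WangElia} and in stochastic gradient descent \cite{GSZ}. For linear stochastic approximation, Durmus \emph{et al.} \cite{Durmus} control the moment of order $q$ when the step-size is $O(1/q)$, and show that a restriction of this type is necessary. The concentration bounds for contractive stochastic approximation in \cite{CMZ,AMZ,Chandak} use vanishing step-sizes, and \cite{Diakonikolas} designs algorithms for the purpose of high probability guarantees. Iteration \eqref{eq:prototype} has no step-size to reduce, since an active coordinate is overwritten. Closer to it, Anderson \emph{et al.} \cite{Anderson} bound the even moments of error-free linear randomized iterations through tensor powers of the update matrices. To our knowledge, no earlier result says which moments of \eqref{eq:prototype} beyond the second are controlled by contractiveness alone.

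We answer this question. The threshold is
\begin{equation}\label{eq:kappa}
 \kappa(\zeta) = \frac{2}{\log_2(1+\zeta^2)} .
\end{equation}

\vspace{.2cm}
\noindent\textbf{Contributions.}
\begin{enumerate}
 \item With no hypothesis on the randomized operators, we bound every moment of order $q<\kappa(\zeta)$ at every iteration (Proposition~\ref{pr:moments}). We deduce a high probability bound of order $\delta^{-1/\kappa(\zeta)}\log(\eu/\delta)$ (Proposition~\ref{pr:hp}). The constants are explicit and do not involve $n$. The bounds improve as the updates become more synchronous. In the case covered by \cite[Proposition~3]{BMCD} they lower the power of the logarithm from $\theta+1$ to $\theta/2$.
 \item We show that \eqref{eq:kappa} is optimal for every $\zeta\in(0,1)$ under the standing assumptions of \cite{BMCD} (Proposition~\ref{pr:lower}). In particular, the polylogarithmic bound of \cite{BMCD} does not extend to general random updates.
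 \item For $n$ independently updated coordinates, we show that a polylogarithmic bound holds for all $\zeta$-contractive operators exactly when $n\zeta^2\leq1$ (Proposition~\ref{pr:dimension}).
 \item As a complement, we bound the cumulative fixed point residual of averaged operators in high probability when the randomized operators may expand (Proposition~\ref{pr:averaged}). This case was left open in \cite[Section~V-B]{BMCD}.
\end{enumerate}
The main new tool is a norm, built from nested groups of coordinates ordered by update probability, in which a random update contracts in $q$-th mean. For $q=2$ it reduces to the weighted norm of \cite{CP15,BHI}. The matching example has one time scale for each coordinate.

\vspace{.2cm}
\noindent\textbf{Organization.} Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:framework} states the model and examines the hypothesis of \cite{BMCD}. Section~\ref{sec:moments} contains the moment bounds, and Section~\ref{sec:hp} the high probability bounds and their optimality. The longer proofs are in the appendices.

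%------------------------------------------------------------------
\section{Preliminaries}\label{sec:preliminaries}

\subsection{Operators}
Let $\Hs=\Hs_1\oplus\cdots\oplus\Hs_n$ be a direct sum of non-zero separable real Hilbert spaces, so that $\norm{\x}^2=\sum_i\norm{x_i}^2$ for $\x=(x_1,\ldots,x_n)$. The identity is $\I$. An operator $\T$ has components $\T_i$ and fixed point set $\fix(\T)$. We write $\one_j$ for the $j$-th standard basis vector of $\R^n$, and $(s)_+=\max\{s,0\}$.

\begin{definition}[Contractive and averaged operators \cite{BC}]
An operator $\T$ is \emph{$\zeta$-contractive}, $\zeta\in(0,1)$, if $\norm{\T\x-\T\y}\leq\zeta\norm{\x-\y}$ on its domain. It is \emph{$\alpha$-averaged}, $\alpha\in(0,1)$, if on its domain
\[
 \norm{\T\x-\T\y}^2\leq\norm{\x-\y}^2-\frac{1-\alpha}{\alpha}\norm{(\I-\T)\x-(\I-\T)\y}^2 .
\]
\end{definition}

\subsection{Probability}
For a random variable or vector $X$ we set $\norm{X}_{L^q}=\ev{\norm{X}^q}^{1/q}$. By Markov's inequality,
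\begin{equation}\label{eq:markov}
 \norm{X}\leq\delta^{-1/q}\norm{X}_{L^q}\quad\text{with probability at least }1-\delta .
\end{equation}

\begin{definition}[Sub-Weibull variables \cite{Vladimirova}]
For $\theta\geq0$ and $\nu>0$, we write $X\sim\sw(\theta,\nu)$ if $\norm{X}_{L^k}\leq\nu k^\theta$ for all real $k\geq1$.
\end{definition}

\begin{definition}[Tail index]
The \emph{tail index} of a sequence $\{X^\ell\}_{\ell\in\N}$ is the supremum of the $q>0$ for which $\sup_\ell\norm{X^\ell}_{L^q}<\infty$.
\end{definition}

A sequence that is sub-Weibull uniformly in $\ell$ has infinite tail index.

%------------------------------------------------------------------
\section{Motivation and Framework}\label{sec:framework}

\subsection{Motivating example: federated learning}
In the federated gradient method of \cite{BMCD}, agent $i$ holds a loss $f_i$ and a model $x_i$. When it is active, it replaces $x_i$ by
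\[
 \T_i\x=z-\gamma\nabla f_i(z),\qquad z=\frac1n\sum_{j=1}^n x_j .
\]
Suppose that the losses are $\underline\lambda$-strongly convex with $\bar\lambda$-Lipschitz gradients, $\underline\lambda<\bar\lambda$, and let $\gamma=2/(\bar\lambda+\underline\lambda)$. Then $\T$ is contractive with $\zeta=(\bar\lambda-\underline\lambda)/(\bar\lambda+\underline\lambda)$. Thus $\zeta$ can be read off the problem. The joint law of the activations is much harder to know: agents run at very different speeds and may fail together. We therefore look for guarantees that need only $\zeta$ and the individual update probabilities.

\subsection{Stochastic operator framework}
Let $\uv^\ell\in\{0,1\}^n$ indicate the coordinates updated at time $\ell$, and let $\U^\ell\x=(u_1^\ell x_1,\ldots,u_n^\ell x_n)$. Starting from a deterministic $\x^0$, iteration \eqref{eq:prototype} reads
\begin{equation}\label{eq:update}
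 \x^{\ell+1}=(\I-\U^\ell)\x^\ell+\U^\ell\big(\T^{\ell+1}\x^\ell+\e^\ell\big),\qquad\ell\in\N .
\end{equation}

\begin{assumption}[Updates and errors]\label{as:stochastic}
For all $\ell\in\N$:
\begin{itemize}
 \item[(i)] $\uv^\ell$ is independent of $\mathcal F_\ell=\sigma(\uv^0,\ldots,\uv^{\ell-1},\e^0,\ldots,\e^\ell)$, and $\pr{u_i^\ell=1}=p_i>0$;
 \item[(ii)] $\norm{\e^\ell}^2\sim\sw(\theta,\nu^2)$, that is, $\norm{\e^\ell}_{L^q}\leq\nu(q/2)^{\theta/2}$ for all $q\geq2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Contractive set-up]\label{as:contractive}
The operators $\T^\ell:\Hs\to\Hs$ are measurable. There are $\zeta\in(0,1)$, $\sigma\geq0$ and points $\bar\x^\ell$ such that, for all $\x$ and $\ell$,
\[
 \norm{\T^\ell\x-\bar\x^\ell}\leq\zeta\norm{\x-\bar\x^\ell},\qquad\norm{\bar\x^{\ell+1}-\bar\x^\ell}\leq\sigma .
\]
\end{assumption}

\begin{assumption}[Averaged set-up]\label{as:averaged}
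The operators $\T^\ell:\D\to\D$ are $\alpha$-averaged on a convex compact set $\D$ of diameter $\Delta>0$, which contains the iterates. Every point of $\fix(\T^{\ell+1})$ is within distance $\sigma$ of $\fix(\T^\ell)$.
\end{assumption}

Assumptions~\ref{as:stochastic} and~\ref{as:contractive} are implied by Assumptions~4 and~2 of \cite{BMCD}. The errors may be biased and may depend on the past, and the coordinates of $\uv^\ell$ may depend on each other in any way. Assumption~\ref{as:averaged} is Assumption~3 of \cite{BMCD}, together with the requirement $\x^\ell\in\D$ that is needed for \eqref{eq:update} to be defined.

\subsubsection{Update model}
Let $\pmin=\min_ip_i$ and $\pmax=\max_ip_i$. We measure asynchrony by
\begin{equation}\label{eq:omega}
 \omega=\sup_{\ell}\max_{i,j}\pr{u_i^\ell=0\mid u_j^\ell=1}\in[0,1].
\end{equation}
Thus $\omega=0$ means that the coordinates are always updated together. Since $\pmin\,\pr{u_i^\ell=0\mid u_j^\ell=1}\leq\pr{u_i^\ell=0}\leq1-\pmin$, we have
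\begin{equation}\label{eq:p-omega}
 \pmin(1+\omega)\leq1 .
\end{equation}

\subsubsection{The additional hypothesis of \cite{BMCD}}
Let $\hat\T^{\ell+1}=\I-\U^\ell+\U^\ell\T^{\ell+1}$ and $\nnorm{\x}^2=\sum_i\norm{x_i}^2/p_i$. Conditions (10)--(11) of \cite{BMCD} ask for i.i.d.\ variables $\eta(\ell)$ and constants $\gamma,\chi\in(0,1)$ such that, for all $\x$, $\ell$ and $L\geq1$,
\begin{equation}\label{eq:old-hypothesis}
 \nnorm{\hat\T^\ell\x-\bar\x^\ell}\leq\eta(\ell)\nnorm{\x-\bar\x^\ell},\qquad
 \prod_{h=\ell}^{\ell+L-1}\eta(h)\sim\sw(\gamma^L,\chi^L).
\end{equation}

\begin{lemma}\label{lem:hypothesis}
If \eqref{eq:old-hypothesis} holds, then $p_i=1$ for all $i$, and $\norm{\T^\ell\x-\bar\x^\ell}\leq\chi\norm{\x-\bar\x^\ell}$ for all $\x$ and $\ell\geq1$.
\end{lemma}
\begin{proof}
By independence, $\norm{\eta(\ell)}_{L^k}^L\leq\chi^Lk^{\gamma^L}$. Take $L$-th roots, let $L\to\infty$, and then let $k\to\infty$. This gives $\eta(\ell)\leq\chi<1$ almost surely. Now choose $\x$ so that $\x-\bar\x^\ell$ is non-zero and supported on coordinate $i$. If $u_i^{\ell-1}=0$, that coordinate is unchanged by $\hat\T^\ell$, so $\eta(\ell)\geq1$. Hence $p_i=1$. It follows that $\hat\T^\ell=\T^\ell$ and $\nnorm{\cdot}=\norm{\cdot}$.
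\end{proof}

%------------------------------------------------------------------
\section{Moment Convergence Analysis}\label{sec:moments}

\subsection{Main results}
For $q\geq2$ and $s\geq0$ define
\begin{equation}\label{eq:g}
 g_q(s)=(1-\omega)s^q+\omega\big((1+s^2)^{q/2}-1\big).
\end{equation}
This function is increasing and convex in $s$, convex in $q$, and satisfies $s^q\leq g_q(s)\leq(1+s^2)^{q/2}-1$. Let $\zeta_q$ be the solution of $g_q(\zeta_q)=1$, so that
\begin{equation}\label{eq:zeta-q}
 \sqrt{2^{2/q}-1}\leq\zeta_q\leq1 .
\end{equation}
We have $g_2(\zeta)=\zeta^2<1$. If $\omega>0$, there is therefore exactly one $q>2$ with $g_q(\zeta)=1$, and we call it $\kappa(\zeta,\omega)$. We set $\kappa(\zeta,0)=\infty$. For $q\geq2$, the conditions $q<\kappa(\zeta,\omega)$, $g_q(\zeta)<1$ and $\zeta<\zeta_q$ are equivalent. Moreover,
\begin{equation}\label{eq:kappa-order}
 \kappa(\zeta,\omega)\geq\kappa(\zeta,1)=\kappa(\zeta)=\frac{2}{\log_2(1+\zeta^2)} .
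\end{equation}

Label the coordinates so that $p_1\leq\cdots\leq p_n$. Put $c_h=1/p_h-1/p_{h+1}\geq0$ for $h<n$, and $c_n=1/p_n$. Define
\begin{equation}\label{eq:norm}
 \nnorm{\x}_q=\Bigg(\pmin\sum_{h=1}^nc_h\Big(\sum_{i=1}^h\norm{x_i}^2\Big)^{q/2}\Bigg)^{1/q}.
\end{equation}
This is a weighted $\ell_q$ sum of seminorms. Since $\sum_hc_h=1/\pmin$ and $c_n=1/\pmax$, it is a norm, and
\begin{equation}\label{eq:equivalence}
 (\pmin/\pmax)^{1/q}\norm{\x}\leq\nnorm{\x}_q\leq\norm{\x}.
\end{equation}

\begin{lemma}[One random update]\label{lem:key}
Let Assumption~\ref{as:stochastic}(i) hold and let $q\geq2$. For all deterministic $\y,\z\in\Hs$,
\[
 \ev{\nnorm{(\I-\U^\ell)\z+\U^\ell\y}_q^q}\leq\nnorm{\z}_q^q
 +\pmin\Big((1-\omega)\norm{\y}^q+\omega\big(\norm{\z}^2+\norm{\y}^2\big)^{q/2}-(1+\omega)\norm{\z}^q\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:key}.
\end{proof}

\begin{proposition}[Moments -- contractive operators]\label{pr:moments}
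Let Assumptions~\ref{as:stochastic}(i) and~\ref{as:contractive} hold. Let $2\leq q<\kappa(\zeta,\omega)$, and suppose that $\norm{\e^\ell}_{L^q}\leq\nu_q$ for all $\ell$. Set
\[
 \chi_q=\big(1-\pmin+\pmin\,g_q(\zeta)\big)^{1/q}\in(0,1),\qquad s_{q,\ell}=\frac{1-\chi_q^\ell}{1-\chi_q}.
\]
Then the iterates of \eqref{eq:update} satisfy, for every $\ell\in\N$,
\begin{equation}\label{eq:moment-bound}
 \norm{\x^\ell-\bar\x^\ell}_{L^q}\leq\left(\frac{\pmax}{\pmin}\right)^{1/q}
 \left(\chi_q^\ell\norm{\x^0-\bar\x^0}+s_{q,\ell}\,\chi_q\sigma+\nu_q\min\Big\{s_{q,\ell},\frac{1}{\zeta_q-\zeta}\Big\}\right).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:moments}.
\end{proof}

\subsection{Discussion}

\subsubsection{A bound that uses only the update probabilities}
One does not need to know $\omega$. For $2\leq q<\kappa(\zeta)$, the bound \eqref{eq:moment-bound} stays valid when $\chi_q$ and $\zeta_q$ are replaced by
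\[
 \big(1-2\pmin+\pmin(1+\zeta^2)^{q/2}\big)^{1/q}\qquad\text{and}\qquad\sqrt{2^{2/q}-1},
\]
because the replacement can only increase its right-hand side. For instance, the fourth moment is bounded under any sampling as soon as $\zeta^2<\sqrt2-1$.

\subsubsection{Comparison with the mean bound}
For $q=2$ we have $\zeta_2=1$, and $\chi_2$ is the rate found in \cite{CP19,BMCD}. Hence \eqref{eq:moment-bound} contains \cite[Proposition~1]{BMCD}. It also replaces the asymptotic error term $\nu/(1-\chi_2)$ of that result by $\nu/(1-\zeta)$. Since $1-\chi_2\leq\pmin(1-\zeta)$, this gains a factor of at least $1/\pmin$. The gain is at least $n$ when one coordinate is updated at a time.

%------------------------------------------------------------------
\section{High Probability Convergence Analysis}\label{sec:hp}
Throughout this section $\delta\in(0,1)$ and $\Lambda=\log(\eu/\delta)$.

\subsection{Contractive set-up}

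\begin{proposition}[High probability -- contractive operators]\label{pr:hp}
Let Assumptions~\ref{as:stochastic} and~\ref{as:contractive} hold, and fix $\ell\in\N$.
\begin{itemize}
 \item[(i)] Let $\kappa$ be a finite number with $2<\kappa\leq\kappa(\zeta,\omega)$; the choice $\kappa=\kappa(\zeta)$ is always allowed. Set $K=\kappa\Lambda/(1-\zeta^2)$. With probability at least $1-\delta$,
 \[
  \norm{\x^\ell-\bar\x^\ell}\leq\sqrt{\frac{\eu\,\pmax}{\pmin}}\;\delta^{-1/\kappa}
  \left(\eu^{-\pmin\ell/K}\norm{\x^0-\bar\x^0}+K\Big(\frac{\sigma}{\pmin}+\frac32\Big(\frac\kappa2\Big)^{\theta/2}\nu\Big)\right).
 \]
 \item[(ii)] If $q:=2\Lambda<\kappa(\zeta,\omega)$, then with probability at least $1-\delta$,
 \[
  \norm{\x^\ell-\bar\x^\ell}\leq\sqrt{\eu}\left(\frac{\pmax}{\pmin}\right)^{1/q}
  \left(\chi_q^\ell\norm{\x^0-\bar\x^0}+s_{q,\ell}\,\chi_q\sigma+\nu\Lambda^{\theta/2}\min\Big\{s_{q,\ell},\frac1{\zeta_q-\zeta}\Big\}\right).
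 \]
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:hp}.
\end{proof}

\subsubsection{Comparison with \cite[Proposition~3]{BMCD}}
Suppose that \eqref{eq:old-hypothesis} holds. By Lemma~\ref{lem:hypothesis} we have $\pmin=1$ and $\omega=0$, and we may take $\zeta=\chi$. Part (ii) then applies to every $\delta$ and gives the radius
\[
 \sqrt{\eu}\left(\chi^\ell\norm{\x^0-\bar\x^0}+\frac{1-\chi^\ell}{1-\chi}\big(\chi\sigma+\nu\Lambda^{\theta/2}\big)\right).
\]
The logarithm has power $\theta/2$ and multiplies only the error term. In \cite{BMCD} it has power $\theta+1$ and multiplies all three terms.

\subsubsection{Two regimes of confidence}
For general updates, part (ii) describes moderate confidence levels. For example, if $\zeta^2\Lambda\leq1/6$, then \eqref{eq:zeta-q} gives $\zeta_q\geq\sqrt{(\log2)/\Lambda}$, and so $\zeta_q-\zeta\geq0.4/\sqrt\Lambda$. The error term in parentheses is then at most $2.5\,\nu\Lambda^{(\theta+1)/2}$. Part (i) covers all confidence levels. Its exponent $1/\kappa(\zeta)$ is always below the value $1/2$ given by a mean-square analysis, and it tends to zero like $\zeta^2/(2\log2)$. Table~\ref{tab:kappa} lists some values.

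\begin{table}[!ht]
\centering
\caption{Values of \eqref{eq:kappa}, rounded.}\label{tab:kappa}
\begin{tabular}{c|cccccc}
 $\zeta$ & $0.99$ & $0.9$ & $0.7$ & $0.5$ & $0.3$ & $0.1$\\ \hline
 $\kappa(\zeta)$ & $2.03$ & $2.34$ & $3.48$ & $6.21$ & $16.1$ & $139$
\end{tabular}
\end{table}

\subsection{Optimality of the exponent}
All our lower bounds use the following family. Let $\Hs_i=\R^2$, and let $j(\ell)\in\{1,\ldots,n\}$ be a deterministic periodic sequence of \emph{targets}. Let $\w$ be the unit vector with $w_i=(0,1/\sqrt n)$ for all $i$. Set
\begin{equation}\label{eq:instance}
 \T_i^{\ell+1}\x=\begin{cases}(\zeta\norm{\x},0)&\text{if }i=j(\ell),\\(0,0)&\text{otherwise,}\end{cases}
 \qquad\x^0=\nu\w,\qquad\e^\ell=\pm\nu\w,
\end{equation}
and $\T^0=\T^1$. The signs are i.i.d., symmetric and independent of the updates. The operators are $\zeta$-contractive with common fixed point $\bm0$, so $\sigma=0$. The errors have mean zero and norm $\nu$, so they satisfy Assumption~\ref{as:stochastic}(ii) for every $\theta\geq0$.

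\begin{proposition}[Optimality]\label{pr:lower}
Let $\zeta\in(0,1)$. In each of the following cases there are $n$, an instance \eqref{eq:instance}, updates of the stated kind, and $c>0$ such that
\begin{equation}\label{eq:power-tail}
 \liminf_{\ell\to\infty}\pr{\norm{\x^\ell-\bar\x^\ell}>\nu t}\geq c\,t^{-q}\qquad\text{for all }t\geq1 .
\end{equation}
\begin{itemize}
 \item[(i)] Any $q>\kappa(\zeta)$ is given. The $u_i^\ell$ are Bernoulli variables with means $p_i$, independent over both $i$ and $\ell$.
 \item[(ii)] Any $\omega\in(0,1]$, $p\in(0,1/(1+\omega)]$ and $q>\kappa(\zeta,\omega)$ are given. The vectors $\uv^\ell$ are independent, their law is periodic in $\ell$, all $p_i$ equal $p$, and \eqref{eq:omega} equals the given $\omega$.
\end{itemize}
Moreover, for $\omega,p$ as in (ii) and any $q\geq2$ and $n\geq2$, there is an instance of the kind in (ii) for which, after the errors are set to zero,
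\begin{equation}\label{eq:rate-lower}
 \limsup_{\ell\to\infty}\norm{\x^\ell-\bar\x^\ell}_{L^q}^{1/\ell}\geq(p^{1/q}\zeta)^{1/n}\big(1-p+p\,g_q(\zeta)\big)^{(1-1/n)/q}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:lower}.
\end{proof}

\begin{corollary}[Worst-case tail index]\label{cor:index}
Fix $\zeta\in(0,1)$, and consider all iterations \eqref{eq:update} with $\zeta$-contractive operators of bounded drift, i.i.d.\ updates, and i.i.d.\ sub-Weibull errors independent of the updates. The infimum of the tail index of $\{\x^\ell-\bar\x^\ell\}_{\ell\in\N}$ over this class is exactly $2/\log_2(1+\zeta^2)$.
\end{corollary}
\begin{proof}
Proposition~\ref{pr:moments} and \eqref{eq:kappa-order} show that the index is at least $\kappa(\zeta)$. By Markov's inequality, \eqref{eq:power-tail} forces the index to be at most $q$, and Proposition~\ref{pr:lower}(i) allows any $q>\kappa(\zeta)$.
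\end{proof}

The class in Corollary~\ref{cor:index} is the one defined by Assumptions~2 and~4 of \cite{BMCD}. By \eqref{eq:power-tail}, a radius that is valid for all $\ell$ with probability $1-\delta$ must be at least $\nu(c/\delta)^{1/q}$ when $\delta<c$. So the power of $\delta$ in Proposition~\ref{pr:hp}(i) cannot be improved. Under Assumption~\ref{as:stochastic}, which lets the joint law of $\uv^\ell$ vary in time, part (ii) shows that the finer threshold $\kappa(\zeta,\omega)$ is exact as well. Letting $n\to\infty$ in \eqref{eq:rate-lower} shows that $\chi_q$ is then the best rate that does not depend on $n$.

\begin{remark}[Quadratic costs]
The nonlinearity of \eqref{eq:instance} is not needed if the $\Hs_i$ are infinite-dimensional. Take any $w_i\in\Hs_i$ of norm $1/\sqrt n$, and let $\Ks_0=\bigoplus_i\operatorname{span}(w_i)$. Given the finite-dimensional space $\Ks_\ell$, choose a linear isometry $J_\ell$ from $\Ks_\ell$ into $\Hs_{j(\ell)}\cap\Ks_\ell^\perp$, and extend it by zero on $\Ks_\ell^\perp$. Put $\Ks_{\ell+1}=\Ks_\ell\oplus J_\ell\Ks_\ell$ and $\T^{\ell+1}=\zeta(J_\ell+J_\ell^*)$. This operator is self-adjoint with norm $\zeta$. It is therefore a unit gradient step on a $(1-\zeta)$-strongly convex, $(1+\zeta)$-smooth quadratic. By induction $\x^\ell\in\Ks_\ell$ and $\T^{\ell+1}\x^\ell=\zeta J_\ell\x^\ell$, so the norms $\norm{x_i^\ell}$ are the same as for \eqref{eq:instance}. Hence the lower bounds also hold for online block-coordinate gradient descent on quadratics.
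\end{remark}

\begin{remark}[Scope of the lower bounds]
The examples use operators that vary in time, although their fixed point does not. The example for (i) also uses widely different $p_i$. The upper bounds apply to a fixed operator and to i.i.d.\ updates with equal probabilities, but we do not claim that they are optimal in those subclasses. We also leave open whether the factor $\Lambda$ in Proposition~\ref{pr:hp}(i) is needed.
\end{remark}

\subsection{When sub-Weibull tails are preserved}
The examples above use many coordinates. The next result gives the exact number at which heavy tails become possible. Its first part is a moment version of the classical maximum norm argument for asynchronous iterations \cite{BT}, and includes the boundary case.

\begin{proposition}[Threshold in the number of coordinates]\label{pr:dimension}
Let $n\geq2$.
\begin{itemize}
 \item[(i)] Let $n\zeta^2\leq1$, and let Assumptions~\ref{as:stochastic} and~\ref{as:contractive} hold. For each $\ell\in\N$, with probability at least $1-\delta$,
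 \[
  \norm{\x^\ell-\bar\x^\ell}\leq\sqrt{\frac{\eu\,n\,\pmax}{\pmin}}
  \left(\eu^{-\pmin\ell/(4\Lambda)}\norm{\x^0-\bar\x^0}+\frac{4\Lambda\sigma}{\pmin}
  +\nu\Lambda^{\theta/2}\min\Big\{4\Lambda,\frac1{1-\zeta\sqrt n}\Big\}\right),
 \]
 where $1/0=\infty$.
 \item[(ii)] Let $n\zeta^2>1$, and let the $\uv^\ell$ be i.i.d.\ with $\pr{\uv^\ell=\one_j}>0$ for every $j$. Then some instance \eqref{eq:instance} satisfies \eqref{eq:power-tail} with a finite $q$ and some $c>0$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:dimension}.
\end{proof}

Both parts cover independent coordinates with arbitrary $p_i\in(0,1)$, and also the sampling of one coordinate at a time. For these update rules, sub-Weibull errors always lead to a uniformly sub-Weibull tracking error if and only if $n\zeta^2\leq1$.

\subsection{Averaged set-up}
Proposition~4 of \cite{BMCD} assumes, in its condition (12), that the randomized operators never expand. On a bounded domain this condition can be dropped without losing the logarithmic dependence on $\delta$. The proof is an exponential supermartingale argument of the standard Freedman type \cite{Freedman}. It works because the variance created by the random updates is controlled by the residual itself.

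\begin{proposition}[High probability -- averaged operators]\label{pr:averaged}
Let Assumptions~\ref{as:stochastic} and~\ref{as:averaged} hold. Set $a=(1-\alpha)/\alpha$ and $\bar\nu=\sqrt{\eu}\,\nu\log^{\theta/2}(2\eu/\delta)$. For each $\ell\in\N$, with probability at least $1-\delta$,
\[
 \frac1{\ell+1}\sum_{h=0}^\ell\norm{(\I-\T^{h+1})\x^h}^2\leq\frac{2}{a\pmin}
 \left(\frac{\Delta^2\big(1+(1+8/a)\log(2/\delta)\big)}{\ell+1}+\bar\nu^2+2\Delta(\sigma+\bar\nu)\right).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:averaged}.
\end{proof}

%------------------------------------------------------------------
\appendices

\section{Proofs of Section~\ref{sec:moments}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{proof:key}
We drop the index $\ell$ and put $k=q/2\geq1$. For $m\in[0,\infty)^n$ let $S_h(m)=m_1+\cdots+m_h$, with $S_0=0$, and define
\begin{equation}\label{eq:Phi}
 \Phi(m)=\sum_{h=1}^nc_hS_h(m)^k=\sum_{i=1}^n\frac{S_i(m)^k-S_{i-1}(m)^k}{p_i}.
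\end{equation}
The two expressions agree because $\sum_{h\geq i}c_h=1/p_i$. Note that $\nnorm{\x}_q^q=\pmin\,\Phi(\norm{x_1}^2,\ldots,\norm{x_n}^2)$ and $\Phi(s\one_j)=s^k/p_j$.

Each $S_h^k$ is a convex function of a linear form with non-negative coefficients. Hence $\Phi$ is convex, and its increments are increasing: with inequalities between vectors read componentwise,
\begin{equation}\label{eq:increments}
 \Phi(m+d)-\Phi(m)\leq\Phi(m'+d)-\Phi(m')\qquad\text{if }0\leq m\leq m'\text{ and }d\geq0 .
\end{equation}

Now let $m_i=\norm{z_i}^2$, $V=\norm{\z}^2$ and $B=\norm{\y}^2$. Choose a probability vector $\pi$ with $\norm{y_j}^2=\pi_jB$, and let $\tilde m_i=(1-u_i)m_i$. The squared norms of the coordinates of $(\I-\U)\z+\U\y$ form the vector
\[
 \tilde m+\sum_ju_j\pi_jB\one_j=\sum_j\pi_j\big(\tilde m+u_jB\one_j\big).
\]
By convexity of $\Phi$, it is enough to prove for each fixed $j$ that
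\begin{equation}\label{eq:key-goal}
 \ev{\Phi(\tilde m+u_jB\one_j)}\leq\Phi(m)-V^k+B^k+\omega\big((V+B)^k-V^k-B^k\big).
\end{equation}

Write $m^{[i]}=(m_1,\ldots,m_i,0,\ldots,0)$, and likewise $\tilde m^{[i]}$. For $s\geq0$ set
\[
 D_i(s)=\Phi(m^{[i]}+s\one_j)-\Phi(m^{[i-1]}+s\one_j).
\]
By \eqref{eq:increments}, $D_i(B)\geq D_i(0)$. By \eqref{eq:Phi}, $p_iD_i(0)=S_i(m)^k-S_{i-1}(m)^k$, and so
\begin{equation}\label{eq:D-sums}
 \sum_iD_i(0)=\Phi(m),\qquad\sum_ip_iD_i(0)=V^k .
\end{equation}

The difference $\Phi(\tilde m^{[i]}+s\one_j)-\Phi(\tilde m^{[i-1]}+s\one_j)$ vanishes if $u_i=1$. If $u_i=0$, it is at most $D_i(s)$ by \eqref{eq:increments}, since $\tilde m^{[i-1]}\leq m^{[i-1]}$. Summing over $i$ gives
\[
 \Phi(\tilde m+s\one_j)\leq\frac{s^k}{p_j}+\sum_i(1-u_i)D_i(s).
\]
(This step is the marginal vector bound for supermodular set functions \cite{Shapley}.) The inequality holds for every $\uv$ and $s$, so we may take $s=u_jB$:
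\[
 \Phi(\tilde m+u_jB\one_j)\leq\frac{u_jB^k}{p_j}+\sum_i(1-u_i)D_i(0)+\sum_i(1-u_i)u_j\big(D_i(B)-D_i(0)\big).
\]
By \eqref{eq:omega}, $\ev{(1-u_i)u_j}\leq\omega p_j$. Taking expectations and using \eqref{eq:D-sums},
\[
 \ev{\Phi(\tilde m+u_jB\one_j)}\leq B^k+\Phi(m)-V^k+\omega p_j\sum_i\big(D_i(B)-D_i(0)\big).
\]
The last sum telescopes to
\[
 \Phi(m+B\one_j)-\Phi(B\one_j)-\Phi(m)=\sum_{h\geq j}c_h\Big((S_h(m)+B)^k-B^k-S_h(m)^k\Big).
\]
The function $s\mapsto(s+B)^k-s^k$ is non-decreasing, $S_h(m)\leq V$, and $\sum_{h\geq j}c_h=1/p_j$. So this expression is at most $((V+B)^k-B^k-V^k)/p_j$, which proves \eqref{eq:key-goal}. \qed

\subsection{Proof of Proposition~\ref{pr:moments}}\label{proof:moments}
We first isolate a deterministic step. In it, $q$, $\omega$, $\pmin$ and $\zeta$ are just numbers, and $g_q$, $\zeta_q$ and $\chi_q$ are defined from them as in Section~\ref{sec:moments}.

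\begin{lemma}\label{lem:scalar}
Let $q\geq2$, $\omega\in[0,1]$, $0<\pmin\leq1/(1+\omega)$, $0<\zeta<\zeta_q$ and $v\geq0$. Put $r_*=v/(\zeta_q-\zeta)$ and
\[
 F(r)=(1-\omega)(\zeta r+v)^q+\omega\big(r^2+(\zeta r+v)^2\big)^{q/2}-(1+\omega)r^q .
\]
If $0\leq R\leq r$, $R'\geq0$ and $(R')^q\leq R^q+\pmin F(r)$, then $(R'-r_*)_+\leq\chi_q(R-r_*)_+$.
\end{lemma}
\begin{proof}
For $s>0$ we have $F(s)=s^q\big(g_q(\zeta+v/s)-1\big)$. Hence $F(r_*)=0$, which is also true when $v=0$, and $F$ is non-positive and non-increasing on $[r_*,\infty)$. Consider
\[
 G(s)=\big(s^q+\pmin F(s)\big)^{1/q}
 =\Big((1-\pmin-\pmin\omega)s^q+\pmin(1-\omega)(\zeta s+v)^q+\pmin\omega\big(s^2+(\zeta s+v)^2\big)^{q/2}\Big)^{1/q}.
\]
The three weights are non-negative. So $G$ is a weighted $\ell_q$ norm of non-negative, non-decreasing convex functions, and it is itself non-decreasing and convex on $[0,\infty)$. Also $G(r_*)=r_*$, and $G(s)/s\to\chi_q$ as $s\to\infty$. The slopes of a convex function do not exceed its slope at infinity, so $G(s)\leq r_*+\chi_q(s-r_*)$ for $s\geq r_*$.

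If $r\leq r_*$, then $R'\leq G(r)\leq r_*$. If $r>r_*$, let $s=\max\{R,r_*\}\in[r_*,r]$. Then $R\leq s$ and $F(r)\leq F(s)$, so $R'\leq G(s)\leq r_*+\chi_q(R-r_*)_+$.
\end{proof}

Let $R_\ell=\ev{\nnorm{\x^\ell-\bar\x^\ell}_q^q}^{1/q}$, which is finite for each $\ell$ by induction on \eqref{eq:update}. Fix $\ell$ and put
\[
 \z=\x^\ell-\bar\x^{\ell+1},\qquad\y=\T^{\ell+1}\x^\ell-\bar\x^{\ell+1}+\e^\ell .
\]
These vectors are $\mathcal F_\ell$-measurable, and
\begin{equation}\label{eq:zy}
 \x^{\ell+1}-\bar\x^{\ell+1}=(\I-\U^\ell)\z+\U^\ell\y,\qquad\norm{\y}\leq\zeta\norm{\z}+\norm{\e^\ell}.
\end{equation}
Let $R=\ev{\nnorm{\z}_q^q}^{1/q}$ and $r=\norm{\z}_{L^q}$. By \eqref{eq:equivalence} and the triangle inequality, $R\leq r$ and $R\leq R_\ell+\sigma$. Minkowski's inequality in $L^q$ and in $L^{q/2}$ gives
\[
 \norm{\y}_{L^q}\leq\zeta r+\nu_q,\qquad
 \ev{\big(\norm{\z}^2+\norm{\y}^2\big)^{q/2}}\leq\big(r^2+(\zeta r+\nu_q)^2\big)^{q/2}.
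\]
Apply Lemma~\ref{lem:key} conditionally on $\mathcal F_\ell$ and take expectations. This yields $R_{\ell+1}^q\leq R^q+\pmin F(r)$ with $v=\nu_q$. Lemma~\ref{lem:scalar} applies by \eqref{eq:p-omega}, and gives
\[
 (R_{\ell+1}-r_*)_+\leq\chi_q\big((R_\ell-r_*)_++\sigma\big).
\]
By induction,
\begin{equation}\label{eq:R-first}
 R_\ell\leq\chi_q^\ell R_0+s_{q,\ell}\,\chi_q\sigma+\frac{\nu_q}{\zeta_q-\zeta}.
\end{equation}

Alternatively, use the same argument with $\y-\e^\ell$ in place of $\y$ and with $v=0$, and then add $\U^\ell\e^\ell$ by the triangle inequality. Since $\nnorm{\U^\ell\e^\ell}_q\leq\norm{\e^\ell}$, we obtain $R_{\ell+1}\leq\chi_q(R_\ell+\sigma)+\nu_q$. Thus \eqref{eq:R-first} also holds with last term $s_{q,\ell}\,\nu_q$. The two bounds and \eqref{eq:equivalence} give \eqref{eq:moment-bound}. \qed

%------------------------------------------------------------------
\section{Proofs of Section~\ref{sec:hp}}

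\subsection{Proof of Proposition~\ref{pr:hp}}\label{proof:hp}
Note that $\Lambda>1$ and $\delta^{-1/(2\Lambda)}\leq\sqrt{\eu}$. Part (ii) follows from \eqref{eq:markov} and \eqref{eq:moment-bound} with $q=2\Lambda$ and $\nu_q=\nu\Lambda^{\theta/2}$.

For (i), take $q=\kappa-(\kappa-2)/\Lambda\in(2,\kappa)$. We have $g_2(\zeta)=\zeta^2$ and $g_\kappa(\zeta)\leq1$, so convexity in $q$ gives
\[
 1-g_q(\zeta)\geq\frac{1-\zeta^2}{\Lambda}=\frac{\kappa}{K}.
\]
Since $(1-s)^{1/q}\leq1-s/q$ on $[0,1]$, it follows that $\chi_q\leq1-\pmin/K$. Hence $\chi_q^\ell\leq\eu^{-\pmin\ell/K}$ and $s_{q,\ell}\leq K/\pmin$.

Next, $g_q(\zeta_q)=1$ implies $\omega(1+\zeta_q^2)^{q/2}\leq1+\omega$. Together with $\zeta_q\leq1$, this gives
\[
 g_q'(\zeta_q)=q\Big((1-\omega)\zeta_q^{q-1}+\frac{\zeta_q}{1+\zeta_q^2}\,\omega(1+\zeta_q^2)^{q/2}\Big)
 \leq q\Big(1-\omega+\frac{1+\omega}{2}\Big)\leq\frac{3\kappa}{2}.
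\]
By convexity in $s$, $1-g_q(\zeta)\leq g_q'(\zeta_q)(\zeta_q-\zeta)$. Therefore $1/(\zeta_q-\zeta)\leq3K/2$.

Finally, $1/q-1/\kappa=(\kappa-2)/(\Lambda q\kappa)\leq1/(2\Lambda)$, so $\delta^{-1/q}\leq\sqrt{\eu}\,\delta^{-1/\kappa}$. Insert these estimates in \eqref{eq:markov} and \eqref{eq:moment-bound}, with $\nu_q=\nu(\kappa/2)^{\theta/2}$ and $(\pmax/\pmin)^{1/q}\leq(\pmax/\pmin)^{1/2}$. \qed

\subsection{Proof of Proposition~\ref{pr:lower}}\label{proof:lower}
In this proof the $p_i$ are not sorted. The instances \eqref{eq:instance} have three properties:
\begin{itemize}
 \item[(a)] a coordinate that is not updated keeps its value;
 \item[(b)] if the target $i=j(\ell)$ is updated at time $\ell$, then $\norm{x_i^{\ell+1}}\geq\zeta\norm{\x^\ell}$;
 \item[(c)] $\norm{x_i^\ell}\geq\nu/\sqrt n$ for all $i$ and $\ell$.
\end{itemize}
Properties (a) and (b) also hold when the errors are set to zero. The next lemma is the classical mechanism by which random products create power laws, cf.\ \cite{Kesten,Goldie}.

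\begin{lemma}\label{lem:product}
Consider an instance \eqref{eq:instance} with independent vectors $\uv^\ell$ and $p_n<1$, and let $L\geq1$. Suppose that $\Gamma_0,\Gamma_1,\ldots$ are bounded, non-negative and i.i.d., that $\Gamma_r$ is a function of $\uv^{rL},\ldots,\uv^{(r+1)L-1}$, and that
\begin{equation}\label{eq:multiplier}
 \norm{x_n^{(r+1)L}}\geq\Gamma_r\norm{x_n^{rL}}\qquad\text{for all }r\in\N .
\end{equation}
If $\pr{\Gamma_0=0}>0$ and $\ev{\Gamma_0^q}\geq1$, then \eqref{eq:power-tail} holds for some $c>0$.
\end{lemma}
\begin{proof}
Let $\bar\Gamma\geq1$ be an upper bound for $\Gamma_0$, and let $Z_s=\Gamma_0\cdots\Gamma_{s-1}$ with $Z_0=1$. Fix $t\geq1$, and let $\tau$ be the first $s$ such that $Z_s=0$ or $Z_s>t\sqrt n$. This time is almost surely finite. The process $Z_{\min\{s,\tau\}}^q$ is a submartingale bounded by $(\bar\Gamma t\sqrt n)^q$. Hence
\[
 1\leq\ev{Z_\tau^q}\leq(\bar\Gamma t\sqrt n)^q\;\pr{\sup\nolimits_sZ_s>t\sqrt n}.
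\]
By (c) and \eqref{eq:multiplier},
\[
 \norm{x_n^{rL}}\geq\frac{\nu}{\sqrt n}\max_{0\leq s\leq r}\Gamma_{r-1}\cdots\Gamma_{r-s},
\]
and this maximum has the same law as $\max_{s\leq r}Z_s$. For $rL\leq\ell<(r+1)L$, coordinate $n$ is not updated during $[rL,\ell)$ with probability at least $(1-p_n)^L$, independently of $\x^{rL}$. Letting $\ell\to\infty$ gives \eqref{eq:power-tail} with $c=(1-p_n)^L(\bar\Gamma\sqrt n)^{-q}$.
\end{proof}

In both constructions we define $\Gamma=\Gamma_0$ on the first period. The argument uses only (a) and (b), from an arbitrary starting state. By periodicity it gives all the $\Gamma_r$.

\medskip
\emph{Proof of (i).} Coordinate $n$ is slow and stores the current magnitude. Each of the other coordinates can raise the squared norm by a factor $1+\zeta^2$ for a short time. We nest their time scales so that these factors multiply.

\emph{Parameters.} Since $q>\kappa(\zeta)$, the number $b=(1+\zeta^2)^{q/2}-1$ exceeds $1$. Choose $\beta\in(0,1)$ and an integer $M\geq1$ with $b\beta(1-\beta^M)>1$. Then choose $N\geq1$ such that
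\begin{equation}\label{eq:N-choice}
 \frac{\zeta^q}{\eu}\left(\frac{M+b\beta(1-\beta^M)}{M+1}\right)^N\geq1 .
\end{equation}
Put $n=N+1$, $L_i=(M+1)^{i-1}$ for $1\leq i\leq N$, and $L=(M+1)^N$. Define the update probabilities by
\[
 (1-p_i)^{L_i}=\beta\quad(1\leq i\leq N),\qquad p_n=1/L .
\]
Write each integer $t\in[0,L)$ in base $M+1$ as $t=\sum_{i=1}^Nd_iL_i$, with $d_i\in\{0,\ldots,M\}$. Call $t$ \emph{full} if none of its digits is zero. Let $j(t)=n$ if $t$ is full, and $j(t)=\max\{i:d_i=0\}$ otherwise. Extend $j$ with period $L$.

\emph{Events.} Fix a full $t$. For $1\leq i\leq N$ let $t_i=\sum_{h>i}d_hL_h$, and consider the integer intervals
\[
 W_i=[t_i,\,t_i+L_i),\qquad W_i'=[t_i+L_i,\,t).
\]
A time in $W_i$ has $i$-th digit zero and all higher digits non-zero, so its target is $i$. Because all $d_i\geq1$, the intervals $W_N,W_{N-1},\ldots,W_1$ are disjoint, occur in this order, and precede $t$. Since $t-t_i<(d_i+1)L_i$, the interval $W_i'$ has fewer than $d_iL_i$ elements.

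Let $E_{i,t}$ be the event that coordinate $i$ is updated at least once in $W_i$ and never in $W_i'$. Let $A_t$ be the event that $t$ is the only time in $[0,L)$ at which coordinate $n$ is updated. For fixed $t$ these $N+1$ events concern different coordinates, so they are independent. Their probabilities satisfy
\begin{equation}\label{eq:event-probabilities}
 \pr{E_{i,t}}\geq(1-\beta)\beta^{d_i},\qquad\pr{A_t}=\frac1L\Big(1-\frac1L\Big)^{L-1}\geq\frac1{\eu L}.
\end{equation}

\emph{Growth over one period.} Let $C_t$ be the random set of those $i\leq N$ for which $E_{i,t}$ occurs, and suppose that $A_t$ occurs. Take $i\in C_t$, and let $s\in W_i$ be the last time before $t$ at which $i$ is updated. By (a), $x_i^t=x_i^{s+1}$ and $x_n^s=x_n^0$. Also $x_h^s=x_h^t$ for every $h\in C_t$ with $h>i$, because $[s,t)\subset W_h'$. Thus (b) gives
\[
 \norm{x_i^t}^2\geq\zeta^2\Big(\norm{x_n^0}^2+\sum_{h\in C_t,\,h>i}\norm{x_h^t}^2\Big).
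\]
Going through $C_t$ in decreasing order, and using $x_n^t=x_n^0$, we find $\norm{\x^t}^2\geq(1+\zeta^2)^{|C_t|}\norm{x_n^0}^2$. The target at time $t$ is $n$, so $\norm{x_n^L}=\norm{x_n^{t+1}}\geq\zeta\norm{\x^t}$.

The events $A_t$ are disjoint. Define $\Gamma=\zeta(1+\zeta^2)^{|C_t|/2}$ on $A_t$ for each full $t$, and $\Gamma=0$ elsewhere. Then \eqref{eq:multiplier} holds, $\Gamma$ is bounded, and $\Gamma=0$ with positive probability. By independence and \eqref{eq:event-probabilities},
\begin{align*}
 \ev{\Gamma^q}&=\zeta^q\sum_{t\text{ full}}\pr{A_t}\prod_{i=1}^N\big(1+b\,\pr{E_{i,t}}\big)\\
 &\geq\frac{\zeta^q}{\eu L}\Bigg(\sum_{d=1}^M\big(1+b(1-\beta)\beta^d\big)\Bigg)^N
 =\frac{\zeta^q}{\eu}\left(\frac{M+b\beta(1-\beta^M)}{M+1}\right)^N .
\end{align*}
This is at least $1$ by \eqref{eq:N-choice}, and Lemma~\ref{lem:product} proves (i).

\medskip
\emph{Proof of (ii) and \eqref{eq:rate-lower}.} Let $n\geq2$, $L=n$ and $j(\ell)=1+(\ell\bmod n)$. At time $\ell$, give the target the update indicator $a_\ell$, and give all other coordinates a common indicator $b_\ell$. The pairs $(a_\ell,b_\ell)$ are i.i.d.\ with law
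\[
 \begin{array}{c|cccc}
 (a_\ell,b_\ell)&(1,0)&(0,1)&(1,1)&(0,0)\\ \hline
 \text{probability}&p\omega&p\omega&p(1-\omega)&1-p-p\omega
 \end{array}
\]
Then all $p_i$ equal $p$, and \eqref{eq:omega} equals $\omega$.

For $0\leq t\leq n-1$ let $V_t=\norm{x_n^t}^2+\sum_{i\leq t}\norm{x_i^t}^2\leq\norm{\x^t}^2$. At a time $t\leq n-2$ the target is $t+1$, which does not appear in $V_t$. So (a) and (b) give $V_{t+1}\geq(1-b_t+\zeta^2a_t)V_t$. At time $n-1$ the target is $n$, so $\norm{x_n^n}^2\geq\zeta^2a_{n-1}V_{n-1}$. Therefore \eqref{eq:multiplier} holds with
\[
 \Gamma=\zeta a_{n-1}\prod_{t=0}^{n-2}(1-b_t+\zeta^2a_t)^{1/2},\qquad
 \ev{\Gamma^q}=p\zeta^q\big(1-p+p\,g_q(\zeta)\big)^{n-1}.
\]
With or without errors, it follows that $\ev{\norm{\x^{rn}}^q}\geq\ev{\Gamma^q}^r\norm{x_n^0}^q$. This proves \eqref{eq:rate-lower}. If $q>\kappa(\zeta,\omega)$, then $g_q(\zeta)>1$, so $\ev{\Gamma^q}\geq1$ for large $n$. Since $p<1$, we have $\pr{\Gamma=0}>0$, and Lemma~\ref{lem:product} proves (ii). \qed

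\subsection{Proof of Proposition~\ref{pr:dimension}}\label{proof:dimension}
\emph{Proof of (i).} Let $q=2\Lambda$, and consider the norms
\[
 |\x|_q=\Big(\sum_i\norm{x_i}^q\Big)^{1/q},\qquad\mathcal N(\x)=\Big(\sum_i\frac{\pmin}{p_i}\norm{x_i}^q\Big)^{1/q}.
\]
They satisfy
\begin{equation}\label{eq:lq-norms}
 \mathcal N(\x)\leq|\x|_q\leq\norm{\x}\leq n^{1/2-1/q}|\x|_q\leq\sqrt{n\pmax/\pmin}\;\mathcal N(\x).
\end{equation}
Put $\hat\zeta=\zeta n^{1/2-1/q}$, so that $\hat\zeta^q\leq1/n\leq1/2$. For $\z$ and $\y$ as in \eqref{eq:zy}, we have $|\y|_q\leq\hat\zeta|\z|_q+\norm{\e^\ell}$ and
\[
 \ev{\mathcal N\big((\I-\U^\ell)\z+\U^\ell\y\big)^q\mid\mathcal F_\ell}=\mathcal N(\z)^q+\pmin\big(|\y|_q^q-|\z|_q^q\big).
\]
Let $R$, $r$ and $R'$ be the $L^q$ norms of $\mathcal N(\z)$, $|\z|_q$ and $\mathcal N(\x^{\ell+1}-\bar\x^{\ell+1})$. They satisfy the hypotheses of Lemma~\ref{lem:scalar} with $0$ in place of $\omega$, $\hat\zeta$ in place of $\zeta$, and $v=\nu\Lambda^{\theta/2}$. The induction that led to \eqref{eq:R-first} now gives
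\[
 \norm{\mathcal N(\x^\ell-\bar\x^\ell)}_{L^q}\leq\hat\chi^\ell\norm{\x^0-\bar\x^0}+\frac{\sigma}{1-\hat\chi}+\frac{\nu\Lambda^{\theta/2}}{1-\hat\zeta},
 \qquad\hat\chi=(1-\pmin+\pmin\hat\zeta^q)^{1/q}.
\]
From $\hat\zeta^q\leq1/2$ and $(1-s)^{1/q}\leq1-s/q$ we get $\hat\chi\leq1-\pmin/(4\Lambda)$ and $\hat\zeta\leq1-1/(4\Lambda)$. Also $\hat\zeta\leq\zeta\sqrt n$. The claim follows from \eqref{eq:lq-norms} and \eqref{eq:markov}.

\medskip
\emph{Proof of (ii).} Let $j(\ell)=1+(\ell\bmod n)$, $\rho=\zeta\sqrt n>1$, and $\pi=\prod_j\pr{\uv^0=\one_j}\in(0,1)$. Consider $n$ consecutive steps in each of which only the target is updated. This has probability $\pi$. Let $\mu$ be the smallest norm of a coordinate before these steps. As long as all coordinates have norm at least $\mu$, property (b) shows that the next coordinate to be written receives norm at least $\rho\mu\geq\mu$. After the $n$ steps every coordinate has been written, so all have norm at least $\rho\mu$.

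Together with (c), this gives $\pr{\norm{\x^\ell}\geq\nu\rho^s}\geq\pi^s$ for all $s\in\N$ and $\ell\geq ns$. Taking $s=\lfloor\log t/\log\rho\rfloor+1$ yields \eqref{eq:power-tail} with $c=\pi$ and $q=\log(1/\pi)/\log\rho$. \qed

\subsection{Proof of Proposition~\ref{pr:averaged}}\label{proof:averaged}
A non-expansive self-map of a non-empty convex compact set has a fixed point \cite[Theorem~4.29]{BC}, so the sets $\fix(\T^h)$ are non-empty and compact. Going backwards from $h=\ell+1$, choose $\bar\x^h\in\fix(\T^h)$ with $\norm{\bar\x^{h+1}-\bar\x^h}\leq\sigma$. For a given $h\leq\ell$ write $\z=\x^h-\bar\x^{h+1}$ and $\y=\T^{h+1}\x^h-\bar\x^{h+1}$. Both have norm at most $\Delta$. Put
\[
 \rho_h=\norm{\y-\z}^2=\norm{(\I-\T^{h+1})\x^h}^2,\qquad
 \gamma_i=\norm{y_i}^2-\norm{z_i}^2,\qquad
 \xi_h=\sum_i\frac{\pmin}{p_i}u_i^h\gamma_i .
\]

We first bound $\xi_h$ and its conditional moments. Clearly $\xi_h\leq\norm{\y}^2\leq\Delta^2$. Averagedness gives $\ev{\xi_h\mid\mathcal F_h}=\pmin(\norm{\y}^2-\norm{\z}^2)\leq-a\pmin\rho_h$. By the inequalities of Minkowski and Cauchy--Schwarz,
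\[
 \ev{\xi_h^2\mid\mathcal F_h}\leq\Big(\sum_i\frac{\pmin}{\sqrt{p_i}}|\gamma_i|\Big)^2\leq\pmin\norm{\y-\z}^2\norm{\y+\z}^2\leq4\pmin\Delta^2\rho_h .
\]
Let $\lambda=1/((1+8/a)\Delta^2)$, so that $\lambda\xi_h\leq1$ and $4\lambda\Delta^2\leq a/2$. Since $\eu^s\leq1+s+s^2$ for $s\leq1$, we obtain $\ev{\eu^{\lambda\xi_h}\mid\mathcal F_h}\leq\exp(-\lambda a\pmin\rho_h/2)$. Hence $\exp\big(\lambda\sum_{h\leq\ell}(\xi_h+a\pmin\rho_h/2)\big)$ has mean at most $1$. With probability at least $1-\delta/2$ we therefore have
\begin{equation}\label{eq:supermartingale}
 \frac{a\pmin}{2}\sum_{h=0}^\ell\rho_h\leq\frac{\log(2/\delta)}{\lambda}-\sum_{h=0}^\ell\xi_h .
\end{equation}

Next, let $Q_h=\nnorm{\x^h-\bar\x^h}_2^2\in[0,\Delta^2]$, and recall that $\nnorm{\x}_2^2=\sum_i(\pmin/p_i)\norm{x_i}^2$. Expanding \eqref{eq:update},
\[
 Q_{h+1}=\nnorm{\z}_2^2+\xi_h+\sum_i\frac{\pmin}{p_i}u_i^h\big(2\langle y_i,e_i^h\rangle+\norm{e_i^h}^2\big)
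 \leq Q_h+2\Delta\sigma+\xi_h+2\Delta\norm{\e^h}+\norm{\e^h}^2 .
\]
Here we used that $\nnorm{\z}_2$ and $\sqrt{Q_h}$ are at most $\Delta$ and differ by at most $\sigma$. Let $Y=\frac1{\ell+1}\sum_{h\leq\ell}\norm{\e^h}^2$. Summing over $h$ gives
\begin{equation}\label{eq:telescoped}
 -\sum_{h=0}^\ell\xi_h\leq\Delta^2+(\ell+1)\big(2\Delta\sigma+2\Delta\sqrt Y+Y\big).
\end{equation}
By Minkowski's inequality, $Y\sim\sw(\theta,\nu^2)$. Applying \eqref{eq:markov} with the moment of order $\log(2\eu/\delta)$ shows that $Y\leq\bar\nu^2$ with probability at least $1-\delta/2$. The claim follows from \eqref{eq:supermartingale}, \eqref{eq:telescoped} and a union bound. \qed

%------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{BMCD} N.~Bastianello, L.~Madden, R.~Carli, and E.~Dall'Anese, ``A stochastic operator framework for optimization and learning with sub-Weibull errors,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~8722--8737, 2024. arXiv:2105.09884.

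\bibitem{CP15} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25, pp.~1221--1248, 2015.

\bibitem{BHI} P.~Bianchi, W.~Hachem, and F.~Iutzeler, ``A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~2947--2957, 2016.

\bibitem{CP19} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence,'' \emph{Math. Program.}, vol.~174, pp.~433--451, 2019.

\bibitem{Kesten} H.~Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol.~131, pp.~207--248, 1973.

\bibitem{Goldie} C.~M. Goldie, ``Implicit renewal theory and tails of solutions of random equations,'' \emph{Ann. Appl. Probab.}, vol.~1, pp.~126--166, 1991.

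\bibitem{WangElia} J.~Wang and N.~Elia, ``Distributed averaging under constraints on information exchange: emergence of L\'evy flights,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{GSZ} M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu, ``The heavy-tail phenomenon in SGD,'' in \emph{Proc. Int. Conf. Machine Learning}, 2021.

\bibitem{Durmus} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman, and H.-T. Wai, ``Tight high probability bounds for linear stochastic approximation with fixed stepsize,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2021. arXiv:2106.01257.

\bibitem{CMZ} Z.~Chen, S.~T. Maguluri, and M.~Zubeldia, ``Concentration of contractive stochastic approximation: additive and multiplicative noise,'' arXiv:2303.15740, 2023.

\bibitem{AMZ} S.~Agrawal, S.~T. Maguluri, and M.~Zubeldia, ``Concentration of general stochastic approximation under heavy-tailed Markovian noise,'' arXiv:2605.20999, 2026.

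\bibitem{Chandak} S.~Chandak, ``Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach,'' arXiv:2607.17595, 2026.

\bibitem{Diakonikolas} J.~Diakonikolas, ``Solving stochastic fixed-point equations with high probability,'' arXiv:2607.09097, 2026.

\bibitem{Anderson} T.~Anderson, M.~Collins, J.~Haddock, J.~Lok, and E.~Rebrova, ``Beyond expectation: concentration inequalities for randomized iterative methods,'' arXiv:2511.20877, 2025.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{Vladimirova} M.~Vladimirova, S.~Girard, H.~Nguyen, and J.~Arbel, ``Sub-Weibull distributions: generalizing sub-Gaussian and sub-exponential properties to heavier tailed distributions,'' \emph{Stat}, vol.~9, e318, 2020.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

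\bibitem{Freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, pp.~100--118, 1975.

\bibitem{Shapley} L.~S. Shapley, ``Cores of convex games,'' \emph{Int. J. Game Theory}, vol.~1, pp.~11--26, 1971.

\end{thebibliography}

\end{document}
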